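# A short proof of superlinear convergence of semi-smooth Newton methods for control of the dynamical Lamé system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex linear-quadratic control problems for the dynamical Lamé system on a bounded $C^2$ domain are considered, with an $L^2$ control cost and pointwise control bounds. Kröner (2013) proved local superlinear convergence of the semi-smooth Newton method for distributed control, for Neumann boundary control and, if the system is strongly damped, for Dirichlet boundary control. A short proof of all three results is given. It rests on compactness of the control-to-state operator, which is derived from an estimate for one scalar ordinary differential equation. Neither $L^r$ estimates with $r>2$ nor interpolation spaces are needed. The argument is the same in every space dimension, and the control bounds need only be square integrable.

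*2020 Mathematics Subject Classification.* 49M15, 49J20, 74B05.

*Key words and phrases.* Semi-smooth Newton method, Lamé system, strong damping, control constraints, compact operators.

## 1. Introduction

This paper gives a new proof of the convergence theorems of Kröner [8, Theorems 4.1–4.3]. They concern the problem

$$
\text{Minimize}\quad \mathcal G(S(u))+\frac\alpha2\|u\|_U^2\qquad\text{over } u\in U \text{ with } u_a\le u\le u_b, \tag{1.1}
$$

where $\alpha>0$, the functional $\mathcal G$ is convex and quadratic, $U$ is an $L^2$ space, and $S(u)$ is the displacement of an elastic body under the control $u$.

To describe $S$, let $\Omega\subset\mathbb R^d$, $d\ge1$, be a bounded domain of class $C^2$ with outer normal $n$. For $T>0$ put $I=(0,T)$, $Q=I\times\Omega$ and $\Sigma=I\times\partial\Omega$. With Lamé parameters $\lambda,\mu>0$, strain and stress are

$$
\varepsilon(v)=\tfrac12(\nabla v+\nabla v^{\top}),\qquad \sigma(v)=\lambda(\operatorname{div}v)\,\mathrm{id}+2\mu\,\varepsilon(v).
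$$

The state $y=S(u)$ has initial values $y(0)=y_0$, $y_t(0)=y_1$ and solves one of the systems

$$
y_{tt}-\operatorname{div}\sigma(y)=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma, \tag{1.2}
$$

$$
y_{tt}-\operatorname{div}\sigma(y)=f\ \text{ in }Q,\qquad \sigma(y)n=u\ \text{ on }\Sigma, \tag{1.3}
$$

$$
y_{tt}-\operatorname{div}\sigma(y+\rho y_t)=f\ \text{ in }Q,\qquad y=u\ \text{ on }\Sigma. \tag{1.4}
$$

These are distributed, Neumann and strongly damped Dirichlet control. In (1.4) the damping parameter $\rho>0$ is fixed, and in the other two cases we set $\rho=0$. The control acts on $\omega=\Omega$ in (1.2) and on $\omega=\partial\Omega$ otherwise. We show that in each case the semi-smooth Newton method for (1.1) converges superlinearly in $U$ from every starting point sufficiently close to the solution.

The proof in [8] follows the treatment of the wave equation by Kröner, Kunisch and Vexler [9]. It uses the slant differentiability of the max-operator from $L^r$ to $L^2$ for $r>2$, see [7, 14]. The adjoint state, its trace or its traction therefore has to be bounded in such a space $L^r$. For (1.4) this takes a Galerkin argument with four test functions, interpolation of Bochner spaces, and fractional trace and embedding theorems, with exponents computed separately for $d=2$ and $d=3$. The same smoothing hypothesis appears in recent work such as [15, Lemma 6.5].

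We replace these steps by two observations.

1. If the linear part of $S$ is compact, slant differentiability in $L^2$ follows from the dominated convergence theorem.
2. In all three cases the adjoint of this linear part is a compact *stationary* operator applied to $\xi-\rho\xi_t$, where $\xi$ solves the adjoint equation. Its compactness then follows by truncating an eigenfunction expansion.

No result of [8] or [9] is used. Besides basic functional analysis, we need only three classical stationary facts, listed in Section 3.1. The hypotheses are slightly weaker than in [8], where $d\in\{2,3\}$, $u_a,u_b\in L^r$ with $r>2$, and $\mathcal G''$ is coercive.

Several ingredients have precedents. The Newton framework is that of [4, 7, 14], and a pointwise analysis of the remainder is central to [7, 13]. The idea of obtaining Newton differentiability from compactness, through convergent subsequences of normalized increments, is used by Christof and Wachsmuth [6, Theorem 2.12] for pointwise convex operators; see also [2]. Lemma 2.1 is an elementary instance of that idea. The parabolic nature of strongly damped equations is well known: see [5] for maximal regularity, [3] for Dirichlet control, and [12] for a reduction to a heat equation with memory. Our contribution is the short route from these ideas to the theorems of [8].

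Section 2 treats the Newton method for a compact control-to-state operator. Section 3 constructs this operator for the Lamé system and gives a criterion for its compactness. Section 4 applies the criterion to the three control problems.

## 2. Semi-smooth Newton method for a compact control-to-state operator

We write $L^2(E)=L^2(I;E)$ and $C(E)=C([0,T];E)$, and similarly for other spaces of functions with values in $E$. Let

$$
H=L^2(\Omega)^d,\qquad V=H^1(\Omega)^d,\qquad V_0=H^1_0(\Omega)^d,\qquad Y=L^2(H),\qquad U=L^2(L^2(\omega)^d).
$$

The inner product and norm of $H$ carry no index. Elements of $U$ are regarded as scalar functions on the finite measure space $X=I\times\omega\times\{1,\dots,d\}$.

Throughout the paper, $u_a,u_b\in U$ satisfy $u_a\le u_b$ almost everywhere. The functional $\mathcal G\colon Y\to\mathbb R$ is continuous and quadratic, with constant self-adjoint Hessian $\mathcal G''\ge0$. In this section $S(u)=Lu+\bar y$ with arbitrary $L\in\mathcal L(U,Y)$ and $\bar y\in Y$. Define

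$$
q(u)=-L^*\mathcal G'(S(u)),\qquad K=L^*\mathcal G''L .
$$

Then $K$ is self-adjoint and nonnegative, and $q(u+h)=q(u)-Kh$.

The objective in (1.1) is continuous and strongly convex, and the admissible set is nonempty, closed and convex. Hence there is a unique solution $u^*$. The gradient of the objective is $\alpha u-q(u)$, so the variational inequality for $u^*$ says that $u^*$ is the projection of $q(u^*)/\alpha$ onto the admissible set. Thus $u^*$ is the unique zero of

$$
\mathcal F(u)=\alpha u-P(q(u)),\qquad P(z)=\max\bigl(\alpha u_a,\min(\alpha u_b,z)\bigr). \tag{2.1}
$$

This is the function in [8, (2.7)], because $P(z)=\alpha u_b-\max(0,\alpha u_b-z)-\min(0,z-\alpha u_a)$.

For each $u\in U$ let $\chi_u$ be the indicator function of a measurable set $\mathcal I(u)$ with

$$
\{\alpha u_a<q(u)<\alpha u_b\}\subset\mathcal I(u)\subset\{\alpha u_a\le q(u)\le\alpha u_b\}.
$$

Any such choice is allowed, including the one in [8]. With $G(u)=\alpha\,\mathrm{id}+\chi_uK$, the semi-smooth Newton method reads

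$$
G(u_k)(u_{k+1}-u_k)=-\mathcal F(u_k),\qquad k=0,1,2,\dots \tag{2.2}
$$

We first show that $G$ is a slant derivative of $\mathcal F$.

**Lemma 2.1.** *If $L$ is compact, then for every $u\in U$*

$$
\|\mathcal F(u+h)-\mathcal F(u)-G(u+h)h\|_U=o(\|h\|_U)\qquad\text{as }h\to0 .
$$

*Proof.* Let $0<t_k=\|h_k\|_U\to0$. Write $q=q(u)$, $q_k=q-Kh_k$ and $\chi_k=\chi_{u+h_k}$. The remainder for $h=h_k$ is

$$
R_k=\chi_k\,(q_k-q)-\bigl(P(q_k)-P(q)\bigr).
$$

It has two properties at almost every $x\in X$.

(i) $|R_k(x)|\le|Kh_k(x)|$. Indeed, both $\chi_k(x)$ and the difference quotients of the truncation lie in $[0,1]$.

(ii) If $q_k(x)\to q(x)$, then $R_k(x)=0$ for all large $k$. This is clear when $q_k(x)=q(x)$. Otherwise, for large $k$, the segment from $q(x)$ to $q_k(x)$ with the endpoint $q(x)$ removed contains neither $\alpha u_a(x)$ nor $\alpha u_b(x)$. The truncation is then affine on the segment, with slope $\chi_k(x)$.

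Since $K$ is compact, $Kh_k/t_k$ converges in $U$ along a subsequence. A convergent sequence in $L^2$ has a subsequence dominated by a single $L^2$ function [1, Theorem 4.9]. So we may assume that $|Kh_k|\le t_kz$ almost everywhere for some $z\in U$. Then $q_k\to q$ almost everywhere, and (ii) gives $R_k/t_k\to0$ almost everywhere. By (i) we have $|R_k|/t_k\le z$, and dominated convergence yields $\|R_k\|_U/t_k\to0$. Every sequence $h_k\to0$ with $h_k\ne0$ has such a subsequence, which proves the claim. $\square$

The next lemma is the usual block-triangular inversion, cf. [7], written as a factorization.

**Lemma 2.2.** *For every $u\in U$ the operator $G(u)$ is invertible, and $\|G(u)^{-1}\|\le\alpha^{-1}(1+\alpha^{-1}\|K\|)$.*

*Proof.* Put $\chi=\chi_u$ and $M=\alpha^{-1}\chi K(1-\chi)$. Then $M\chi=0$, so $M^2=0$ and

$$
G(u)=(\mathrm{id}+M)(\alpha\,\mathrm{id}+\chi K\chi).
$$

The first factor has the inverse $\mathrm{id}-M$. The second is self-adjoint and bounded below by $\alpha$. $\square$

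**Theorem 2.3.** *Let $L$ be compact. Then the iteration (2.2) is well defined and converges locally superlinearly. That is, there is $\delta>0$ such that $\|u_0-u^*\|_U\le\delta$ implies*

$$
u_k\to u^*\qquad\text{and}\qquad\|u_{k+1}-u^*\|_U\le\epsilon_k\|u_k-u^*\|_U\quad\text{with }\epsilon_k\to0 .
$$

*Proof.* Since $\mathcal F(u^*)=0$,

$$
u_{k+1}-u^*=-G(u_k)^{-1}\bigl(\mathcal F(u_k)-\mathcal F(u^*)-G(u_k)(u_k-u^*)\bigr).
$$

By Lemmas 2.1 and 2.2, the norm of the right-hand side is at most $\theta(\|u_k-u^*\|_U)\,\|u_k-u^*\|_U$ for a nondecreasing function $\theta$ with $\theta(s)\to0$ as $s\to0$. Choose $\delta$ with $\theta(\delta)\le\frac12$. Then the error is at least halved in each step, and $\epsilon_k=\theta(2^{-k}\delta)$ has the required properties. $\square$

**Remark 2.4.** The same argument recovers the abstract result [8, Theorem 2.7], in which $K\in\mathcal L(U,L^r(X))$ for some $r>2$ takes the place of compactness. In the proof of Lemma 2.1, pass to a subsequence with $q_k\to q$ almost everywhere. By (ii), the measure of $E_k=\{R_k\ne0\}$ tends to zero. Then (i) and Hölder's inequality give $\|R_k\|_U\le|E_k|^{1/2-1/r}\|Kh_k\|_{L^r}=o(t_k)$. This variant is not used below.

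## 3. The Lamé system in an eigenfunction basis

We set $W=V$ for system (1.3) and $W=V_0$ for systems (1.2) and (1.4). Further, let

$$
m=1\ \text{ if }\rho=0,\qquad m=2\ \text{ if }\rho>0 .
$$

### 3.1. Stationary system

Let $a(v,z)=\int_\Omega\sigma(v):\varepsilon(z)\,dx$. This form is symmetric and nonnegative. We use the following classical facts.

**(E1)** *Korn's inequality* [10, Chapter 10]. The expression $(a(v,v)+\|v\|^2)^{1/2}$ is an equivalent norm on $V$.

**(E2)** *Rellich's theorem and compactness of the trace* [11, Chapter 2]. The embedding $H^1(\Omega)\to L^2(\Omega)$ and the trace $H^1(\Omega)\to L^2(\partial\Omega)$ are compact.

**(E3)** *Elliptic regularity* [10, Theorems 4.16 and 4.18]. If $v\in V_0$ and $h\in H$ satisfy $a(v,z)=(h,z)$ for all $z\in V_0$, then $v\in H^2(\Omega)^d$ and $\|v\|_{H^2}\le C(\|h\|+\|v\|_V)$.

By (E1), (E2) and the spectral theorem, $H$ has an orthonormal basis $\phi_1,\phi_2,\ldots\in W$ with

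$$
a(\phi_j,z)=\kappa_j(\phi_j,z)\quad\text{for all }z\in W,\qquad\kappa_j\ge0 .
$$

Let $Z$ be the Hilbert space of all $v\in H$ with

$$
\|v\|_Z^2=\sum_j(1+\kappa_j)^m(v,\phi_j)^2<\infty .
$$

If $\rho=0$, then $Z=W$ with equivalent norms. If $\rho>0$, then $Z\hookrightarrow V_0\cap H^2(\Omega)^d$, by (E3) with $h=\sum_j\kappa_j(v,\phi_j)\phi_j$.

### 3.2. Adjoint system

The following lemma is the only estimate for an evolution equation that we need. In it, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the norms of $L^2(I)$ and $L^\infty(I)$.

**Lemma 3.1.** *Let $\kappa\ge0$ and $g\in L^2(I)$, and let $p\in H^2(I)$ be the solution of*

$$
p''+\kappa w=g,\qquad w=p-\rho p',\qquad p(T)=p'(T)=0 . \tag{3.1}
$$

*Then, with a constant $C$ depending only on $T$ and $\rho$,*

$$
\|p'\|_\infty^2+(1+\kappa)^m\bigl(\|p\|_\infty^2+\|w\|_2^2\bigr)\le C\|g\|_2^2 . \tag{3.2}
$$

*Proof.* The energy $E=(p')^2+\kappa p^2$ vanishes at $T$ and satisfies

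$$
E'=2gp'+2\rho\kappa(p')^2\ge2gp' .
$$

Hence $\|E\|_\infty\le2\sqrt T\,\|g\|_2\|E\|_\infty^{1/2}$, that is, $\|E\|_\infty\le4T\|g\|_2^2$. Together with $\|p\|_\infty\le T\|p'\|_\infty$, this proves (3.2) for $\rho=0$. For every $\rho$ it also gives $\|p'\|_\infty+\|w\|_2\le C\|g\|_2$.

Now let $\rho>0$. From $\rho p'=p-w$ and $w'=p'-\rho(g-\kappa w)$ we obtain

$$
\Bigl(e^{2t/\rho}(p^2+w^2)\Bigr)'=e^{2t/\rho}\Bigl(\frac4\rho\,p^2+2\rho\kappa w^2-2\rho gw\Bigr).
$$

The integral of the left-hand side over $I$ is nonpositive, because $p(T)=w(T)=0$. Therefore

$$
\kappa\int_Ie^{2t/\rho}w^2\,dt\le\int_Ie^{2t/\rho}gw\,dt ,
$$

and the Cauchy–Schwarz inequality gives $\kappa\|w\|_2\le e^{T/\rho}\|g\|_2$. Finally, $-\rho(p^2)'=2p(w-p)\le w^2/2$ implies $\|p\|_\infty^2\le\|w\|_2^2/(2\rho)$. These bounds prove (3.2). $\square$

For $g\in Y$ the adjoint system is

$$
\xi_{tt}-\operatorname{div}\sigma(\eta)=g,\qquad\eta=\xi-\rho\xi_t,\qquad\xi(T)=\xi_t(T)=0, \tag{3.3}
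$$

with homogeneous Dirichlet conditions if $W=V_0$ and homogeneous Neumann conditions if $W=V$. A weak solution is a function $\xi\in C(W)\cap C^1(H)$ with $\eta\in L^2(W)$ that satisfies the terminal conditions and, as distributions on $I$,

$$
\frac{d^2}{dt^2}(\xi,z)+a(\eta,z)=(g,z)\qquad\text{for all }z\in W. \tag{3.4}
$$

**Lemma 3.2.** *For each $g\in Y$ the system (3.3) has a unique weak solution $\xi=\xi_g$. With $\eta_g=\xi_g-\rho\,\partial_t\xi_g$ it satisfies*

$$
\|\partial_t\xi_g\|_{C(H)}+\|\xi_g\|_{C(Z)}+\|\eta_g\|_{L^2(Z)}\le C\|g\|_Y . \tag{3.5}
$$

*Proof.* Let $p_j,w_j$ solve (3.1) with $\kappa=\kappa_j$ and right-hand side $g_j=(g,\phi_j)$. Taking $z=\phi_j$ in (3.4) shows that a weak solution must equal $\sum_jp_j\phi_j$.

Conversely, sum (3.2) over $j$ and use $\sum_j\|g_j\|_2^2=\|g\|_Y^2$. This shows that $\sum_j p_j'\phi_j$, $\sum_j p_j\phi_j$ and $\sum_j w_j\phi_j$ converge in $C(H)$, $C(Z)$ and $L^2(Z)$, respectively, and it gives (3.5). Equation (3.4) holds for every $z=\phi_j$, and hence for all $z\in W$ by density. $\square$

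### 3.3. Control-to-state operator

Let $f\in L^1(W^*)$, $y_0\in H$ and $y_1\in W^*$. As in [8], the state is defined by transposition. Multiplying the state equation by $\xi_g$ and formally integrating by parts leads to

$$
(y,g)_Y=(u,B\eta_g)_U+\ell(g)\qquad\text{for all }g\in Y. \tag{3.6}
$$

The operator $B\in\mathcal L(Z,L^2(\omega)^d)$ acts at each fixed time and is given by

$$
Bv=v\ \text{ for (1.2)},\qquad Bv=v|_{\partial\Omega}\ \text{ for (1.3)},\qquad Bv=-\sigma(v)n\ \text{ for (1.4)}. \tag{3.7}
$$

With $\xi=\xi_g$, the data enter through

$$
\begin{aligned}
\ell(g)={}&\int_I\langle f,\xi\rangle_{W^*,W}\,dt+\langle y_1,\xi(0)\rangle_{W^*,W}-(y_0,\xi_t(0))\\
&-\rho\,\bigl(y_0,\operatorname{div}\sigma(\xi(0))\bigr)+\rho\,\bigl(y_\Gamma,\sigma(\xi(0))n\bigr)_{L^2(\partial\Omega)^d}.
\end{aligned}
$$

The second line is absent for $\rho=0$. In it, $y_\Gamma\in L^2(\partial\Omega)^d$ is the boundary value of the initial displacement. A function $y\in Y$ satisfying (3.6) is called a very weak solution.

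**Remark 3.3.** For (1.3) and (1.4), identity (3.6) is the definition in [8, (3.3) and (3.19)], with two points made precise. First, [8] writes $y_0$ in place of $y_\Gamma$. Since a function in $H$ need not have a trace, we admit any $y_\Gamma\in L^2(\partial\Omega)^d$. Second, the damping term in (3.3) has the sign used in the proof of [8, Theorem 4.3]; the opposite sign in [8, (3.20)] is a misprint.

For (1.2), the paper [8] takes more regular data and the finite energy solution. That solution satisfies (3.6): multiply the equation for its $j$th coefficient by $p_j$, integrate by parts twice, and sum over $j$.

**Theorem 3.4.** *For each $u\in U$ there is a unique very weak solution. It has the form $S(u)=Lu+\bar y$ with $L\in\mathcal L(U,Y)$ and $\bar y\in Y$. If $B\colon Z\to L^2(\omega)^d$ is compact, then $L$ is compact.*

*Proof.* By (3.5) and the embeddings of $Z$ from Section 3.1, the maps $\ell\colon Y\to\mathbb R$ and $\Lambda\colon Y\to U$, $\Lambda g=B\eta_g$, are linear and bounded. So (3.6) says exactly that $y=\Lambda^*u+\bar y$, where $\bar y$ is the Riesz representative of $\ell$. It remains to show that $\Lambda=L^*$ is compact whenever $B$ is.

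Let $\Pi_N$ be the orthogonal projection in $Z$ onto the span of $\phi_1,\dots,\phi_N$, and put

$$
\Lambda_Ng=B\Pi_N\eta_g=\sum_{j\le N}w_j\,B\phi_j .
$$

For fixed $j$, the map $g\mapsto w_j$ is bounded from $Y$ to $H^1(I)$, by (3.2) and $w_j'=p_j'-\rho(g_j-\kappa_jw_j)$. It is therefore compact into $L^2(I)$, and so $\Lambda_N$ is compact. Moreover, (3.5) gives

$$
\|\Lambda-\Lambda_N\|_{\mathcal L(Y,U)}\le C\,\|B(\mathrm{id}-\Pi_N)\|_{\mathcal L(Z,L^2(\omega)^d)} .
$$

Any sequence of unit vectors $z_N\in\ker\Pi_N$ tends weakly to zero in $Z$, so $Bz_N\to0$ by compactness. Hence the right-hand side tends to zero. Thus $\Lambda$ is a norm limit of compact operators, and it is compact. $\square$

## 4. Convergence for the three control problems

In this section $\Omega$, $T$, $\lambda$, $\mu$ and $\alpha$ are as in Section 1, and $\mathcal G$, $u_a$ and $u_b$ are as in Section 2. By Theorems 2.3 and 3.4, it suffices to check that the stationary operator $B$ in (3.7) is compact.

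### 4.1. Distributed control

**Theorem 4.1.** *Let $f\in L^1(V_0^*)$, $y_0\in H$ and $y_1\in V_0^*$. For problem (1.1) with state equation (1.2), the iteration (2.2) converges locally superlinearly in $L^2(Q)^d$.*

*Proof.* Here $B$ is the embedding of $Z=V_0$ into $H$, which is compact by (E2). $\square$

### 4.2. Neumann boundary control

**Theorem 4.2.** *Let $f\in L^1(V^*)$, $y_0\in H$ and $y_1\in V^*$. For problem (1.1) with state equation (1.3), the iteration (2.2) converges locally superlinearly in $L^2(\Sigma)^d$.*

*Proof.* Here $B$ is the trace operator from $Z=V$ to $L^2(\partial\Omega)^d$, which is compact by (E2). $\square$

### 4.3. Dirichlet boundary control with strong damping

**Theorem 4.3.** *Let $\rho>0$, $f\in L^1(V_0^*)$, $y_0\in H$, $y_\Gamma\in L^2(\partial\Omega)^d$ and $y_1\in V_0^*$. For problem (1.1) with state equation (1.4), the iteration (2.2) converges locally superlinearly in $L^2(\Sigma)^d$.*

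*Proof.* Since $Z\hookrightarrow H^2(\Omega)^d$, the map $v\mapsto\sigma(v)$ is bounded from $Z$ to $H^1(\Omega)^{d\times d}$. The operator $B$ is this map followed by the trace, which is compact by (E2), and by multiplication with the bounded field $-n$. $\square$

**Remark 4.4.** Damping is what raises the exponent in (3.2) from $m=1$ to $m=2$, so that the traction is defined on $Z$. As in [8], nothing is claimed for undamped Dirichlet control, and the radius $\delta$ in Theorem 2.3 may depend on $\rho$.
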